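\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\varepsilon}
\def\de{\delta}
\def\ff{\varphi}
\def\la{\lambda}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Asymptotically exact worst-case errors of approximate greedy algorithms in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Relaxed $E$-Greedy Algorithm is known to converge at the rate $m^{1-q}$ for convex functions with smoothness of power type $q$, provided that its $k$th step has error $O(k^{-q})$. We find its worst-case error, up to a factor $1+o(1)$, for every sequence of step errors tending to zero. This gives a necessary and sufficient condition on the errors for the rate $m^{1-q}$, and the best asymptotic constant in that rate. For the Weak Relaxed Greedy (Frank--Wolfe) Algorithm we obtain the same criterion and, for small errors, the best asymptotic constant.
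\end{abstract}

\section{Introduction}

Let $E$ be a convex Fr\'echet differentiable function on a real Banach space $X$. Our subject is the greedy computation of
\begin{equation}\label{1.1}
b:=\inf_{x\in A_1(\D)}E(x)
\end{equation}
when the individual steps are inexact. Here $\D=-\D$ is a {\it symmetric dictionary}, that is, a set of unit vectors with dense span, and $A_1(\D)$ is its closed convex hull. Smoothness of $E$ on a set $S$ is measured by
$$
\rho(E,S,u):=\frac12\sup_{x\in S,\ \|y\|=1}\bigl(E(x+uy)+E(x-uy)-2E(x)\bigr).
$$
We fix $q\in(1,2]$ and $\gamma>0$, put $p:=q/(q-1)$, and call the problem $(X,\D,E)$ {\it admissible} if $\rho(E,A_1(\D),u)\le\gamma u^q$ for all $u>0$.

The following algorithm is due to Zhang \cite{Z}. We take its name from \cite{T}, but shift the index so that $\de_m\ge0$ is the error of the $m$th step.

\medskip
{\bf Relaxed $E$-Greedy Algorithm with errors (REGA($\{\de_k\}$)).} Start from $G_0:=0$. At step $m\ge1$ pick $\ff_m\in\D$ and $\la_m\in[0,1]$ for which $G_m:=(1-\la_m)G_{m-1}+\la_m\ff_m$ satisfies
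$$
E(G_m)\le\inf_{0\le\la\le1;\ g\in\D}E((1-\la)G_{m-1}+\la g)+\de_m .
$$

Any sequence of choices permitted by an algorithm is called a {\it realization}. Our starting point is Theorem 1.3 of Temlyakov \cite{T}.

\begin{Theorem}[\cite{T}]\label{T1.1}
If the problem is admissible and $\de_k\le ck^{-q}$, then the REGA($\{\de_k\}$) satisfies $E(G_m)-b\le C(q,\gamma,E,c)m^{1-q}$.
\end{Theorem}

The case $q=2$ goes back to \cite{Z}, and constant errors were treated by DeVore and Temlyakov \cite{DT}. Dereventsov and Temlyakov \cite{DeT} proved the same rate for biorthogonal greedy algorithms, again with errors $O(k^{-q})$. For $q=2$, upper estimates with general errors were given by Freund and Grigas \cite{FG} (for the linear subproblem of the Frank--Wolfe method) and by Ye and Bartlett \cite{YB}. If $\de_k\le c(k+1)^{-2}$, then Corollary 1 of \cite{YB} bounds the error of the REGA($\{\de_k\}$) by $(2C_E+c)/(m+2)$. Here $C_E$ is the curvature constant, which can be as large as $8\gamma$ for an admissible problem. The lower bound in \cite{YB} concerns the recursion used in the proof, not the algorithm. The standard lower bound for the algorithms, the squared norm on a simplex (see \cite{Cl}, \cite{Ja}), gives the order $1/m$ but neither the constant nor the effect of the errors.

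We determine both. Set
$$
K:=(2^{p-1}-1)^{q-1}\gamma,\qquad
\Phi(a):=\min_{0\le\la\le1}\bigl((1-\la)a+K\la^q\bigr),\quad a\ge0,
$$
so that $K=\gamma$ when $q=2$, and define
\begin{equation}\label{1.2}
r_1:=K+\de_1,\qquad r_m:=\Phi(r_{m-1})+\de_m,\quad m\ge2 .
\end{equation}
The main result says that (\ref{1.2}) is the worst-case behavior of the algorithm.

\begin{Theorem}\label{T1.2} Let $\{\de_k\}$ be any nonnegative sequence.

{\rm(i)} For every admissible problem, every realization of the REGA($\{\de_k\}$) satisfies
$$
E(G_m)-b\le r_m,\qquad m=1,2,\dots .
$$

{\rm(ii)} Let $\de_k\to0$ and $\e>0$. There are a closed subspace $X$ of $\ell_q$, a symmetric dictionary in $X$, a convex function $E$ with $\rho(E,X,u)\le\gamma u^q$, and a realization of the REGA($\{\de_k\}$) such that
$$
E(G_m)-b\ge(1-\e)r_m\qquad\text{for all sufficiently large }m .
$$
\end{Theorem}

Thus, whenever $\de_k\to0$, the supremum of $E(G_m)-b$ over admissible problems and realizations equals $(1+o(1))r_m$. No monotonicity or regularity of $\{\de_k\}$ is needed. In (ii) one function serves for all large $m$, and for $q=2$ the space is a Hilbert space. The order of $r_m$ is explicit: Lemma \ref{L2.2} shows that
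\begin{equation}\label{1.3}
\frac16M_m\le r_m\le4M_m,\qquad
M_m:=\min_{1\le n\le m}\Bigl(Kn^{1-q}+\sum_{k=m-n+1}^m\de_k\Bigr).
\end{equation}
To state the consequences we write
$$
\psi(a):=\sup_{\la\ge0}(\la a-K\la^q)=(q-1)K\Bigl(\frac a{qK}\Bigr)^p,\qquad a\ge0 .
$$

\begin{Corollary}\label{C1.1} Consider all realizations of the REGA($\{\de_k\}$) for all admissible problems.

{\rm(a)} They all satisfy $E(G_m)-b=O(m^{1-q})$, with constants that may depend on the realization, if and only if
\begin{equation}\label{1.4}
\sum_{k>n}\de_k=O(n^{1-q}).
\end{equation}

{\rm(b)} If $\de_k\le ck^{-q}$, $c\ge0$, then $\limsup m^{q-1}(E(G_m)-b)\le C_*$, where $C_*$ is the positive root of $\psi(C)=(q-1)C+c$. For $\de_k=ck^{-q}$ no smaller constant is valid. In particular,
$$
C_*=q^qK\quad\text{if }c=0,\qquad C_*=2\gamma+2\sqrt{\gamma^2+\gamma c}\quad\text{if }q=2 .
$$

{\rm(c)} If $\de_k=ck^{-\theta}$, $c>0$, $0<\theta<q$, then $\limsup m^{\theta/p}(E(G_m)-b)\le\psi^{-1}(c)$, and no smaller constant is valid.
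\end{Corollary}

These results strengthen Theorem \ref{T1.1} in three ways. First, the pointwise hypothesis on the errors is replaced by the weakest possible one. Condition (\ref{1.4}) allows, for example, $\de_k=k^{1-q}$ at all powers of two. Second, the constant is optimal. For $q=2$ it replaces the value $16\gamma+c$ coming from \cite{YB} by $2\gamma+2\sqrt{\gamma^2+\gamma c}$. Third, the exact rate is found when (\ref{1.4}) fails. Upper bounds of the order $r_m$ can be extracted from the one-step inequalities of \cite{T}. The new points are the exact one-step inequality and, above all, the matching lower bound.

In Section 3 we also treat the Weak Relaxed Greedy Algorithm, the weak version of the Frank--Wolfe method \cite{FW} with line search. Its worst-case error has order $r_m$, so (\ref{1.4}) is the criterion for it too. For errors $o(k^{-q})$ we find its best asymptotic constant. For $q=2$ and exact steps this constant is $4\gamma$, a quarter of the value $16\gamma$ given by the classical estimate (see \cite{Ja}). Numerical evidence that the classical estimate is not tight was found in \cite{THG}, for prescribed steps in Euclidean spaces.

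\section{Smoothness and the error recursion}

This section collects the facts that do not involve the algorithms. Let $\rho(E,S,u)\le\gamma u^q$. The first-order remainders of $E$ at $x$ in the directions $y$ and $-y$ are nonnegative, and their sum is a second difference. This gives the well-known bound
\begin{equation}\label{2.1}
0\le E(x+y)-E(x)-\<E'(x),y\>\le2\gamma\|y\|^q,\qquad x\in S .
\end{equation}
We need its sharp form, together with the extremal function. As usual, $x_+:=\max(x,0)$.

\begin{Lemma}\label{L2.1}
{\rm(a)} Let $\rho(E,S,u)\le\gamma u^q$, $\|g\|=1$, $\la>0$, and $[x,x+\la g]\subset S$. Then
$$
E(x+\la g)\le E(x)+\la\<E'(x),g\>+K\la^q .
$$

{\rm(b)} For $x\in\R$ and $u>0$ we have $K\bigl((x+u)_+^q+(x-u)_+^q-2x_+^q\bigr)\le2\gamma u^q$.
\end{Lemma}

\begin{proof}
Put $z:=2^{1-p}$. Then $2z^{q-1}=1$ and $2\gamma(1-z)^{q-1}=K$.

(a) Let $f(v):=E(x+vg)-E(x)-v\<E'(x),g\>\ge0$ and $L:=\sup_{0<v\le\la}f(v)/v^q$. By (\ref{2.1}), $L$ is finite. The second difference with center $zv$ and step $(1-z)v$ gives
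$$
f(v)\le2f(zv)+2\gamma(1-z)^qv^q\le\bigl(zL+(1-z)K\bigr)v^q .
$$
Hence $L\le K$.

(b) The second difference is nondecreasing in $x$ for $x\le0$. It is nonincreasing for $x\ge u$, because $x^{q-1}$ is concave. So we may assume $0\le x\le u$. Then $(x-u)_+=0$, and by convexity
$$
(x+u)^q\le z^{1-q}x^q+(1-z)^{1-q}u^q=2x^q+(2\gamma/K)u^q,
$$
which is the claim.
\end{proof}

We turn to (\ref{1.2}). The function $\Phi$ is nondecreasing, $1$-Lipschitz, positive on $(0,\infty)$, and at most $K$. Also $\Phi(a)\ge a-\psi(a)$, with equality for $a\le qK$. In particular,
\begin{equation}\label{2.2}
\de_k\le r_k-r_{k-1}+\psi(r_{k-1}),\qquad k\ge2 .
\end{equation}

\begin{Lemma}\label{L2.2}
Inequalities (\ref{1.3}) hold. In particular, $\de_k\to0$ implies $r_m\to0$. Moreover, $r_m=O(m^{1-q})$ if and only if (\ref{1.4}) holds.
\end{Lemma}

\begin{proof}
Let $r^0_k$ solve (\ref{1.2}) with zero errors. The choice $\la=2/(k+1)$ gives
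$$
k(k+1)r_k^0\le(k-1)k\,r^0_{k-1}+4Kk^{2-q},
$$
where the first term on the right is absent for $k=1$. Summation yields $r_n^0\le4Kn^{1-q}$. Since $\Phi\le K$ and $\Phi$ is nondecreasing and $1$-Lipschitz, induction over the last $n$ steps gives
\begin{equation}\label{2.3}
r_m\le r_n^0+\sum_{k=m-n+1}^m\de_k .
\end{equation}
Thus $r_m\le4M_m$.

For the lower bound we may take $K=1$ by homogeneity, so that $\psi(x)\le x^p$. Write $a:=r_m$. If $a\ge1/2$, then $M_m\le1+\de_m\le3a$. Otherwise $r_1>2a$. Let $m-n$ be the last index before $m$ with $r_{m-n}>2a$. Then $r_{m-n+1}\ge2a-\psi(2a)$, and each later step up to $m$ lowers the sequence by at most $\psi(2a)$. Hence $a\ge2a-n\psi(2a)$, so that $\nu:=\lceil a/\psi(2a)\rceil\le n$. From $\de_{m-\nu+1}\le r_{m-\nu+1}$ and (\ref{2.2}) we get
$$
\sum_{k=m-\nu+1}^m\de_k\le a+(\nu-1)\psi(2a)\le2a .
$$
Also $\nu^{1-q}\le(2^pa^{p-1})^{q-1}\le4a$. Therefore $M_m\le6a$.

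If (\ref{1.4}) holds, then (\ref{2.3}) with $n=\lceil m/2\rceil$ gives $r_m=O(m^{1-q})$. Conversely, if $r_m=O(m^{1-q})$, then summing (\ref{2.2}) gives $\sum_{k>n}\de_k\le\sum_{k\ge n}\psi(r_k)=O(n^{1-q})$.
\end{proof}

The next lemma shows that the recursion forgets its initial value.

\begin{Lemma}\label{L2.3}
Let $\de_k\to0$ and $x_m>0$. If $x_m\ge\Phi(x_{m-1})+\de_m$ for all large $m$, then $\liminf x_m/r_m\ge1$. If the reverse inequality holds for all large $m$, then $\limsup x_m/r_m\le1$.
\end{Lemma}

\begin{proof}
Since $\Phi$ is monotone, it suffices to take two positive solutions $x_m\le y_m$, $m\ge N$, of the recursion in (\ref{1.2}) and prove that $R_m:=x_m/y_m\to1$. Both solutions tend to zero, because (\ref{2.3}) applies to them for $n\le m-N$. So for large $m$ we may use $\Phi(a)=a-\psi(a)$, which gives
$$
(R_m-R_{m-1})y_m=(R_{m-1}-R_{m-1}^p)\psi(y_{m-1})+(1-R_{m-1})\de_m .
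$$
Both terms on the right are nonnegative, so $R_m$ has a limit in $(0,1]$. If the limit were less than $1$, the series $\sum\psi(y_{m-1})/y_m$ would converge. This is impossible, since $y_m\to0$ and
$$
\frac{\psi(y_{m-1})}{y_m}\ge\frac{y_{m-1}-y_m}{y_m}\ge\ln\frac{y_{m-1}}{y_m}.
$$
The lemma follows.
\end{proof}

\section{Sharp bounds for approximate greedy algorithms}

Throughout this section $a_m:=E(G_m)-b$. For the upper bound we linearize $E$ at the contracted point $(1-\la)G_{m-1}$ instead of $G_{m-1}$. This device is familiar from relaxed greedy approximation (see \cite{BCDD}, \cite{TR}).

\begin{proof}[Proof of Theorem \ref{T1.2}(i)]
Let $f\in A_1(\D)$, $\la\in[0,1]$, and $y:=(1-\la)G_{m-1}$. For $g\in\D$ the segment $[y,y+\la g]$ lies in $A_1(\D)$. Also $\inf_{g\in\D}\<E'(y),g\>\le\<E'(y),f\>$. By Lemma \ref{L2.1}(a) and convexity,
\begin{align*}
\inf_{g\in\D}E(y+\la g)&\le E(y)+\la\<E'(y),f\>+K\la^q\le E(y+\la f)+K\la^q\\
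&\le(1-\la)E(G_{m-1})+\la E(f)+K\la^q .
\end{align*}
Minimizing over $f$ and $\la$ we obtain $a_m\le\Phi(a_{m-1})+\de_m$. Hence $a_1\le r_1$, and $a_m\le r_m$ by induction.
\end{proof}

All our lower bounds use one function on $\R\times\ell_q$, namely
$$
F(s,u):=s+N(u),\qquad N(u):=K\sum_i(u_i)_+^q .
$$
They differ in the choice of atoms. We first show how to turn such a model into an admissible problem. The same lemma will serve for the following algorithm from \cite{T}.

\medskip
{\bf Weak Relaxed Greedy Algorithm with errors (WRGA($\{\de_k\}$)).} Fix $t\in(0,1]$ and start from $G_0:=0$. Step $m\ge1$ has two parts.

(1) Pick $\ff_m\in\D$ with
$$
\<-E'(G_{m-1}),\ff_m-G_{m-1}\>\ge t\sup_{g\in\D}\<-E'(G_{m-1}),g-G_{m-1}\>.
$$

(2) Pick a point $G_m$ of the segment $[G_{m-1},\ff_m]$ at which $E$ exceeds its minimum over this segment by at most $\de_m$.

\medskip
Below, $e_j$ are the unit vectors of $\ell_q$.

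\begin{Lemma}\label{L3.1}
Let $\e>0$, and let $Z_j=(c_j,v_j)\in\R\times\ell_q$, $j\ge1$, satisfy
$$
0\le c_j\le1,\qquad c_1\le\e K/2,\qquad c_j\to0,\qquad\|v_j\|_q^q\le1+\e .
$$
Assume that infinitely many $v_j$ have pairwise disjoint supports. Fix one of the two algorithms. Let $P_1=Z_1$, and for $m\ge2$ let $P_m$ arise from $P_{m-1}$ by a permitted $m$th step of this algorithm, with $F$ and $\{Z_j\}$ in place of $E$ and $\D$. For the REGA($\{\de_k\}$) assume also that $F(Z_1)\le F(Z_j)$ for all $j$.

Then there are a problem on a closed subspace $X$ of $\ell_q$ with $\rho(E,X,u)\le\gamma u^q$, and a realization of the algorithm, such that $a_m\ge F(P_m)/(1+4\e)$ for all $m\ge1$.
\end{Lemma}

\begin{proof}
Consider vectors $x=(s,u,y,z,\zeta)$ with $s,y,z\in\R$ and $u,\zeta\in\ell_q$, normed by
$$
\|x\|^q:=\frac{\e(|s|^q+|y|^q+|z|^q)+\|u\|_q^q+\|\zeta\|_q^q}{1+4\e}.
$$
This space is isometric to $\ell_q$. Put $g_j:=(c_j,v_j,1,z_j,\beta_je_j)$, where $z_1=1$, $z_j=0$ for $j\ge2$, and $\beta_j\ge0$ is chosen so that $\|g_j\|=1$. Let $\D:=\{\pm g_j\}$ and let $X$ be its closed span. Define
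$$
H(x):=F(s,u)+\frac{\e K}2(1-y-z)_+^q,\qquad E_0(x):=H(x)+B(1-y),
$$
where $B>\sup_{\|x\|\le1}\|H'(x)\|$. Lemma \ref{L2.1}(b) and the inequality $|y+z|^q\le2(|y|^q+|z|^q)$ give $\rho(E_0,X,u)\le(1+4\e)\gamma u^q$.

We run the algorithm for $E_0$. By the choice of $B$, each function $\la\mapsto E_0(\la g_j)$ has negative derivative on $[-1,1]$. Further,
$$
E_0(g_j)=F(Z_j),\qquad\<-E_0'(0),g_j\>=B-c_j+\frac{q\e K}2(1+z_j),
$$
and the last expression is largest for $j=1$. Hence $G_1=g_1$ is a permitted first step of the chosen algorithm.

Let $G$ be a convex combination of the $g_j$, and let $P$ be the same combination of the $Z_j$. At $G$ we have $y=1$ and $z\ge0$. Therefore
$$
E_0(G)=F(P),\qquad\<E_0'(G),g_j-G\>=\<F'(P),Z_j-P\>,
$$
and the infimum of the last quantity over $j$ is nonpositive. On the other hand,
$$
\<E_0'(G),-g_j-G\>=2B-\<H'(G),g_j+G\>>0 .
$$
So the atoms $-g_j$ affect neither the infimum in the REGA($\{\de_k\}$) nor the supremum in the WRGA($\{\de_k\}$). Repeating the choices that produce $P_m$, we obtain a realization with $E_0(G_m)=F(P_m)$.

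At the average of $n$ atoms $g_j$ with disjointly supported $v_j$, the value of $E_0$ is at most the average of their $c_j$ plus $K(1+\e)n^{1-q}$. Thus $\inf_{A_1(\D)}E_0\le0$. Finally, take $E:=E_0/(1+4\e)$. This only reduces the step errors, so $\{G_m\}$ is a realization for $E$.
\end{proof}

In the next proof the iterates follow a prescribed path on which $F$ is almost linear. Atoms far ahead have small linear cost, but a step of size $\mu$ towards one of them pays the full penalty $K\mu^q$. Each step along the path makes the next few coordinates negative, which allows the next atom to be used almost without penalty. The errors $\de_m$ accumulate in the linear coordinate.

\begin{proof}[Proof of Theorem \ref{T1.2}(ii)]
{\it Parameters.} Let $\e\in(0,1)$. Choose an integer $h$ with $4h^{1-q}\le\e/2$ and set
$$
\la:=\frac1{4h},\qquad w:=\frac\la{1-\la},\qquad d(s):=\frac{\psi(s)}{1-\la},
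$$
$$
w_i:=w\Bigl(1-\frac{i-1}h\Bigr),\qquad1\le i\le h+1 .
$$
Since $p>1$, we can fix $0<\alpha\le\min(\la,\e K/2)$ so small that the following hold.
\begin{itemize}
\item[(A)] The function $s-d(s)/\la$ is strictly increasing on $[0,\alpha]$. Then so is $s-d(s)$.
\item[(B)] $\psi(5h\,d(s))\le\la d(s)$ for $s\in[0,\alpha]$.
\item[(C)] The number $\eta:=(d(\alpha)/(qKw))^{p-1}$ satisfies $\eta\le\la w$ and
$$
(\eta/w)^q+(1+\eta/\la)^q\le1+\e/2 .
$$
\end{itemize}

{\it The path and the atoms.} Let $s_1:=\alpha$ and $\eta_1:=0$. For $m\ge2$ define $s_m$ and $\eta_m\ge0$ by
\begin{equation}\label{3.1}
s_m:=\min\bigl(\alpha,\ s_{m-1}-d(s_{m-1})+\de_m\bigr),
\end{equation}
\begin{equation}\label{3.2}
qK\eta_m^{q-1}(\eta_m+w)=(s_{m-1}-s_m)_+ .
\end{equation}
Then $0<s_m\le\alpha$ and $s_{m-1}-s_m\le d(s_{m-1})$, so $\eta_m\le\eta$. By induction $s_m\le r_m$, and hence $s_m\to0$. Put
$$
P_m:=\Bigl(s_m,\ \eta_me_m-\sum_{i=1}^hw_ie_{m+i}\Bigr),\qquad m\ge1 .
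$$
Define $Z_m=(c_m,v_m)$ by $Z_1:=P_1$ and $P_m=(1-\la)P_{m-1}+\la Z_m$ for $m\ge2$. For $m\ge2$ we have
\begin{equation}\label{3.3}
0\le s_{m-1}-d(s_{m-1})/\la\le c_m\le s_m/\la\le1,
\end{equation}
$$
v_m=-\frac{\eta_{m-1}}we_{m-1}+\Bigl(1+\frac{\eta_m}\la\Bigr)e_m-\sum_{i=1}^h(4w+w_{i+1})e_{m+i}.
$$
Since $5w\le2/h$, condition (C) gives $\|v_m\|_q^q\le1+\e/2+4h^{1-q}\le1+\e$. Also $\|v_1\|_q^q\le hw^q\le1$, and $F(Z_1)=c_1=\alpha\le K\le F(Z_j)$ for $j\ge2$. Thus the atoms satisfy the assumptions of Lemma \ref{L3.1}.

{\it Every step is permitted.} Fix $m\ge2$ and write $s:=s_{m-1}$, $d:=d(s)$. By (\ref{3.2}) and (C), $K\eta_m^q\le\eta_md/(qw)\le\la d$. Therefore
\begin{equation}\label{3.4}
F(P_m)=s_m+K\eta_m^q\le s-(1-\la)d+\de_m=s-\psi(s)+\de_m .
\end{equation}
Let $F_j$ be the minimum of $F$ on $[P_{m-1},Z_j]$. We have to show that $F_j\ge F(P_m)-\de_m$ for every $j$. By (\ref{3.4}), the inequality $F_j\ge s-\psi(s)$ is sufficient.

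For $j=1$ we have $c_1=\alpha\ge s$, so $F_1\ge s$.

Let $j=m$. If $s_m\ge s$, then $c_m\ge s$ and $F_m\ge s$. If $s_m<s$, then (\ref{3.2}) says that $\<F'(P_m),P_m-P_{m-1}\>=0$, so $F_m=F(P_m)$.

Now let $j\ne1,m$. Put $\omega:=w(1-i/h)$ if $j=m+i$ with $1\le i<h$, and $\omega:=0$ otherwise. Put $\sigma:=(s-c_j)_+$. For $\mu\in[0,1]$, the coefficient of $e_j$ in $(1-\mu)P_{m-1}+\mu Z_j$ is at least $\mu-\omega$. Hence
\begin{equation}\label{3.5}
F_j\ge\inf_{\mu\ge0}\bigl(s-\mu\sigma+K(\mu-\omega)_+^q\bigr)\ge s-\omega\sigma-\psi(\sigma).
\end{equation}
If $\omega=0$ we are done, because $\sigma\le s$.

It remains to treat $j=m+i$ with $1\le i<h$. Let $\bar s$ be the result of applying the map $x\mapsto x-d(x)$ to $s$ exactly $i$ times. Then $s-id\le\bar s\le s$, and (A) gives $s_{j-1}\ge\bar s$. By (\ref{3.3}) and (A),
$$
c_j\ge\bar s-d(\bar s)/\la\ge s-(i+1/\la)d .
$$
So $\sigma\le(i+1/\la)d\le5hd$, and (B) gives $\psi(\sigma)\le\la d$. Moreover,
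$$
\omega\sigma\le\frac{(1-4i\la)(1+i\la)}{1-\la}\,d\le\frac{1-3\la}{1-\la}\,d\le(1-2\la)d .
$$
Now (\ref{3.5}) yields $F_j\ge s-(1-\la)d=s-\psi(s)$, as required.

{\it The size of the error.} Lemma \ref{L3.1} provides a realization with $a_m\ge s_m/(1+4\e)$. Since $s_m\to0$, the truncation in (\ref{3.1}) is inactive for large $m$. For large $m$, therefore, the numbers $x_m:=(1-\la)^{1-q}s_m$ satisfy
$$
x_m=x_{m-1}-\psi(x_{m-1})+(1-\la)^{1-q}\de_m\ge\Phi(x_{m-1})+\de_m .
$$
By Lemma \ref{L2.3},
$$
\liminf_{m\to\infty}\frac{a_m}{r_m}\ge\frac{(1-\la)^{q-1}}{1+4\e}\ge\frac{1-\e}{1+4\e}.
$$
As $\e$ is arbitrary, the theorem is proved.
\end{proof}

We pass to the WRGA($\{\de_k\}$). The first theorem gives the order of its error for arbitrary $\{\de_k\}$, and the second gives the constant for small errors.

\begin{Theorem}\label{T3.1}
Let $\de_k\to0$. For every admissible problem, every realization of the WRGA($\{\de_k\}$) satisfies $a_m=O(r_m)$. For some admissible problem and some realization, $\liminf a_m/r_m>0$.

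If $\de_k\not\to0$, then each of the two algorithms has a realization, for an admissible problem, with $a_m\not\to0$.
\end{Theorem}

\begin{Theorem}\label{T3.2}
Let $\de_k=o(k^{-q})$, and let $\rho(E,RA_1(\D),u)\le\gamma u^q$ for some $R>1$. Then every realization of the WRGA($\{\de_k\}$) satisfies
$$
\limsup_{m\to\infty}m^{q-1}a_m\le K(q/t)^q .
$$
For no $t\in(0,1]$ can the constant be lowered, even if all $\de_k=0$, the space $X$ is a subspace of $\ell_q$, and $\rho(E,X,u)\le\gamma u^q$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{T3.1}]
Part (1) of the step and convexity give
\begin{equation}\label{3.6}
\<-E'(G_{m-1}),\ff_m-G_{m-1}\>\ge ta_{m-1}.
\end{equation}
Together with (\ref{2.1}) this yields the inequality of \cite[Lemma 3.1]{T},
\begin{equation}\label{3.7}
a_m\le(1-v\la)a_{m-1}+B\la^q+\de_m,\qquad0\le\la\le1,
\end{equation}
with $v=t$ and $B=2^{q+1}\gamma$. Let $\la^*$ attain the minimum in the definition of $\Phi(r_{m-1})$. Since $r_m\to0$, there is $m_0$ such that $\la^*\le v$ for $m>m_0$. Taking $\la=\la^*/v$ in (\ref{3.7}), we get by induction $a_m\le Cr_m$ for $m\ge m_0$, where $C:=\max(1,B/(Kv^q),a_{m_0}/r_{m_0})$.

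For the lower bounds the classical simplex example suffices. Take $Z_j:=(0,e_j)$, $P_1:=Z_1$, and write $f_m:=F(P_m)$. At each step an unused atom is an optimal choice for both algorithms. On the corresponding segment $F$ equals $(1-\la)^qf_{m-1}+K\la^q$. Its minimum $\Theta(f_{m-1})$ is positive, and
$$
a-\psi(qa)\le\Theta(a)\le\Phi(a).
$$
By continuity we can choose the step so that $f_m=\min(K,\Theta(f_{m-1})+\de_m)$. Lemma \ref{L3.1} with $\e=1/4$ gives realizations with $a_m\ge f_m/2$.

If $\de_k\not\to0$, then $f_m\not\to0$. If $\de_k\to0$, then $f_m\le r_m\to0$. Since $q^q\psi(qa)=\psi(q^qa)$, the numbers $x_m:=q^qf_m$ satisfy $x_m\ge\Phi(x_{m-1})+\de_m$ for large $m$. Lemma \ref{L2.3} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1.1}]
By Theorem \ref{T3.1}, the rate in (a) forces $\de_k\to0$. So (a) follows from Theorem \ref{T1.2} and Lemma \ref{L2.2}.

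In (b) we may assume $\de_k=ck^{-q}$. For $x_m:=Cm^{1-q}$ we have
$$
x_m-\Phi(x_{m-1})-\de_m=\bigl(\psi(C)-(q-1)C-c+o(1)\bigr)m^{-q}.
$$
This is eventually positive if $C>C_*$ and eventually negative if $0<C<C_*$. By Lemma \ref{L2.3}, $m^{q-1}r_m\to C_*$. In (c) take $x_m:=Cm^{-\theta/p}$. The same difference then equals $(\psi(C)-c+o(1))m^{-\theta}$, so $m^{\theta/p}r_m\to\psi^{-1}(c)$. Both statements now follow from Theorem \ref{T1.2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3.2}]
{\it Upper bound.} The usual analysis loses a factor $2^q$ because $\|\ff_m-G_{m-1}\|$ may equal $2$. We show that the contribution of $G_{m-1}$ telescopes.

Let $\tau(x):=\<E'(x),x\>$. For $x,x'\in A_1(\D)$ put $\beta:=E(x)+E(x')-2\min_{[x,x']}E$. If $\xi\in(0,1]$, the midpoint of $(1+\xi)x$ and $(1-\xi)x'$ lies on $[x,x']$. Hence convexity and (\ref{2.1}) give
$$
2\min_{[x,x']}E\le E(x)+E(x')+\xi(\tau(x)-\tau(x'))+4\gamma\xi^q .
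$$
Taking $\xi=\beta^{1/q}$ (or $\xi\to0$ if $\beta=0$) and using symmetry, we get
\begin{equation}\label{3.8}
|\tau(x)-\tau(x')|\le(1+4\gamma)\beta^{1/p}\qquad\text{if }\beta\le1 .
\end{equation}
By Theorem \ref{T3.1}, $a_m\to0$. So (\ref{3.8}) shows that $\tau(G_m)$ is a Cauchy sequence. Put $\tau_m:=\tau(G_m)-\lim_k\tau(G_k)$.

Let $G^*$ minimize $E$ on $[G_{m-1},\ff_m]$. Then
$$
\<E'(G^*),G_{m-1}-G^*\>\ge0,\qquad\<E'(G^*),\ff_m\>\ge\tau(G^*).
$$
For $0<s\le R-1$ the segment $[G_{m-1},G_{m-1}+s\ff_m]$ lies in $RA_1(\D)$. As in the standard proof of cocoercivity, we bound $E(G_{m-1}+s\ff_m)$ from below by the tangent at $G^*$. We bound it from above by Lemma \ref{L2.1}(a) and (\ref{3.6}). This gives
$$
E(G^*)+s\tau(G^*)\le E(G_{m-1})+s\tau(G_{m-1})-st\,a_{m-1}+Ks^q .
$$
Next, $E(G_m)\le E(G^*)+\de_m$. By (\ref{3.8}), $\tau(G_m)-\tau(G^*)=O(\de_m^{1/p})=o(m^{1-q})$. Choose $s=s_m:=q/(tm)$ and put $z_m:=a_m+s_m\tau_m$, $C:=K(q/t)^q$. For large $m$ we obtain
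\begin{align*}
z_m&\le(1-q/m)a_{m-1}+s_m\tau_{m-1}+(C+o(1))m^{-q}\\
&=(1-q/m)z_{m-1}+(C+o(1))m^{-q}.
\end{align*}
The equality holds because $s_m-(1-q/m)s_{m-1}=O(m^{-2})$, $\tau_m\to0$, and $q\le2$. Since $m^q(1-q/m)\le(m-1)^q$, it follows that
$$
m^q(z_m)_+\le(m-1)^q(z_{m-1})_++C+o(1).
$$
Thus $\limsup m^{q-1}z_m\le C$. As $a_m=z_m+o(1/m)$, the upper bound is proved.

{\it Lower bound.} Fix $\e>0$ and $\mu\in(q-1,q/t)$. For an integer $h\ge2$ put
$$
J:=\frac1h\sum_{i=1}^h\Bigl(\frac ih\Bigr)^{q-1},\qquad Q:=1+\frac1h-J,\qquad V:=\frac{\mu Q}{q-1}.
$$
We have $1/q\le J\le1/q+1/h$. Hence $V>Q$, $V\ge\mu/q$, and $V\to\mu/q$ as $h\to\infty$. Fix $h$ so large that $tV<1$ and $h^{1-q}\le\e/2$.

For large $m$ let $\la_m:=\mu/m$, $\Lambda_m:=qK\la_m^{q-1}$, $I_m:=\{m-h,\dots,m-1\}$, and
$$
u^m:=\la_m\sum_{i=1}^h\frac ih\,e_{m-h+i}.
$$
Then
$$
N'(u^m)=\Lambda_m\sum_{i=1}^h\Bigl(\frac ih\Bigr)^{q-1}e_{m-h+i},
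$$
\begin{equation}\label{3.9}
\frac{u^m-u^{m-1}}{\la_m}=e_m-\frac1h\sum_{k\in I_m}e_k+O(1/m)\quad\text{in }\ell_q .
\end{equation}
Therefore
$$
\Delta_m:=\<N'(u^m),u^m-u^{m-1}\>=\la_m\Lambda_m(Q+o(1)),
$$
$$
y_m:=\sum_{k>m}\Delta_k=\Lambda_m(V+o(1)).
$$
Take a large $n$ and put $P_m:=(y_m,u^m)$ for $m\ge n$. Define $Z_m=(c_m,v_m)$ by $Z_n:=P_n$ and $P_m=(1-\la_m)P_{m-1}+\la_mZ_m$ for $m>n$. For $m>n$ the vector $v_m$ has the form of the right side of (\ref{3.9}), and
$$
c_m=y_{m-1}-\Delta_m/\la_m=\Lambda_m(V-Q+o(1)).
$$
So for large $n$ these atoms, renumbered from $1$, satisfy the assumptions of Lemma \ref{L3.1}. The line search is exact, because
$$
\<F'(P_m),P_m-P_{m-1}\>=y_m-y_{m-1}+\Delta_m=0 .
$$

It remains to check the choice of the atom $Z_m$ at the point $P_{m-1}$, $m>n$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $m$ and $j$. Since $\<N'(u^{m-1}),u^{m-1}\>=O(\la_m^q)$, we have
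$$
\sigma_j:=\<-F'(P_{m-1}),Z_j-P_{m-1}\>=y_{m-1}-c_j-\<N'(u^{m-1}),v_j\>+o(1)\Lambda_m .
$$
The functional $N'(u^{m-1})$ is nonnegative and supported on $I_m$. Hence
$$
\sigma_m=\Lambda_m(Q+J+o(1))=\Lambda_m(1+1/h+o(1)).
$$
Let $j>n$ and $0<|j-m|<h$. Then $y_{m-1}-c_j=\Lambda_m(Q+o(1))$. The set $I_j$ misses a point of $I_m$, and every term of the sum $J$ is at least $h^{-q}$. Thus
$$
\sigma_j\le\Lambda_m(Q+J-h^{-q}+o(1))\le\sigma_m .
$$
If $j>n$ and $|j-m|\ge h$, then $I_j\cap I_m=\emptyset$. If $j=n$, then $v_j\ge0$. In these two cases $c_j\ge0$ gives $\sigma_j\le\Lambda_m(V+o(1))$, and so $t\sigma_j\le\sigma_m$. Thus all the choices are permitted when $n$ is large.

Fix such an $n$. Lemma \ref{L3.1} gives a realization without errors for which $a_m\ge y_{n+m-1}/(1+4\e)$. Since $V\ge\mu/q$,
$$
\liminf_{m\to\infty}m^{q-1}a_m\ge\frac{K\mu^q}{1+4\e}.
$$
The right side is arbitrarily close to $K(q/t)^q$ for suitable $\mu$ and $\e$.
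\end{proof}

\begin{Remark}
The map $x\mapsto\sum_jx_jg_j$ from $\ell_1$ to $X$ has norm one. Composing $E$ with it transfers all our lower bounds to $\ell_1$ with the dictionary $\{\pm e_j\}$.
\end{Remark}

\begin{Remark}
The bound $O(r_m)$ also holds in unconstrained minimization, for the algorithm with free relaxation WGAFR($\{\de_k\}$) of \cite{T} with constant weakness $t$. Suppose that $D_1:=\{x:E(x)\le E(0)+1\}$ is bounded, $\rho(E,D_1,u)\le\gamma u^q$, and $\de_k\le1$. Suppose also that $E$ has a minimizer $f$ with $f/A\in A_1(\D)$, $A\ge1$. The proof of \cite[Theorem 3.5]{T} shows that $E(G_m)-E(f)$ satisfies (\ref{3.7}) with $v=t/A$ and some $B$. If $\de_k\to0$, the argument following (\ref{3.7}) gives $E(G_m)-E(f)=O(r_m)$. In particular, (\ref{1.4}) implies the rate $m^{1-q}$.

We do not prove a matching lower bound for this algorithm. Nor do we determine the exact constant for the WRGA($\{\de_k\}$) when the errors are not $o(k^{-q})$.
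\end{Remark}

\end{document}
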